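# Tight bounds for upgrading min-max spanning trees under integer cost functions with boundedly many crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the upgrading min-max spanning tree problem, a budget $B$ is spent on lowering edge weights so that the heaviest edge of a spanning tree becomes as light as possible. We consider graphs with $m$ edges, integer weights at most $U$, and arbitrary non-decreasing integer cost functions. The costs are evaluated in constant time, and any two of them cross a bounded number of times, at points computable in constant time. We solve the problem exactly on the word RAM in $O\big((m+m^{14/15}\log U)(1+\log B/\log m)\big)$ expected time, which is $O(m)$ for polynomially bounded data. Matching lower bounds hold when the costs are accessed by evaluation. If all data are at most $N$, where $m^5\le N\le 2^{m^{1/15}}$, the complexity is $\Theta(m\log N/\log m)$ for Las Vegas algorithms and $\Theta(m\log N)$ for deterministic ones.

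*Keywords:* Upgrading problems; Min-max spanning tree; Parametric search; Sublinear-time estimation; Lower bounds

## 1. Introduction

In a network upgrading problem the topology is fixed, and a limited budget is available for improving the parameters of the network before an optimization problem is solved on it [1]. For minimum spanning trees, budgeted decreases of edge weights were studied by Drangmeister et al. [2], and budgeted increases by Frederickson and Solis-Oba [3]. Burkard, Klinz and Zhang [4] treated bottleneck objectives under general budget constraints.

Let $G=(V,E)$ be a connected graph with $n$ vertices, $m$ edges and edge weights $w_e$. A min-max spanning tree (MMST) is a spanning tree whose largest edge weight is smallest. Camerini [5] found such a tree in linear time, and Punnen and Nair [6] considered the version with an additional linear constraint. Sepasian and Monabbati [7] studied the upgrading MMST problem and reduced it to a parametric minimum spanning tree problem. For non-decreasing cost functions, their algorithm lists all intersection points of the functions and searches among them. It takes $O(m^2)$ time for linear costs. For sum-type Hamming costs they obtained $O(m\log m\log n)$ time.

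General techniques do better after this reduction. For integer weights at most $U$, bisection combined with the minimum spanning tree algorithm of Fredman and Willard [8] takes $O(m\log U)$ time. The linear case is closely related to the minimum ratio spanning tree problem [9]. There the parametric search of Megiddo [10], as refined by Cole [11], needs the time of $O(\log m)$ minimum spanning tree computations. Fernández-Baca and Slutzki [12] removed the logarithmic factor for linear functions on planar graphs and other families with small separators. We know of no published result that removes it for general graphs and general costs, even for polynomially bounded integer data.

In this paper we determine the complexity of the problem for integer cost functions with boundedly many crossings, as defined in assumption (A) below. For polynomially bounded data, upgrading takes linear expected time on every graph, whatever the shape of the costs. For larger budgets, each further $\log m$ bits cost one more linear pass. When costs are accessed by evaluation, we show that this rate is optimal and that no deterministic algorithm improves on bisection in the worst case. Unlike the bounds in [7,10–12], our bound depends on the size of the numbers. Its constants are very large, and the result is an asymptotic one.

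The algorithm replaces the feasibility test by an estimate that takes sublinear time. Chazelle, Rubinfeld and Trevisan [13] estimate the weight of a minimum spanning tree by counting components with truncated graph searches, and we use their idea. We need a different guarantee, however. The error must be small compared with the *difference* between the tree weights at the two ends of the search interval, for every graph and every range of weights. We obtain it by sampling from that difference directly, and by compressing the graph at the thresholds where sampling alone is inaccurate. We also borrow the elder rule of persistent homology [14] and the pairing step of Megiddo's prune-and-search method [15].

Section 2 gives the algorithm for non-decreasing cost functions. Section 3 treats linear and Hamming costs with real new weights, and Section 4 proves the lower bounds.

We now state the problem. Each edge has integer bounds $0\le\underline w_e\le w_e\le U$, where $U\ge2$. Lowering its weight by $y$ costs $f_e(y)$, where $f_e$ is non-decreasing and integer-valued, with $f_e(0)=0$. Let $B$ be a positive integer and $\mathcal T$ the set of spanning trees. The problem is

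$$
\begin{aligned}
\min_{T\in\mathcal T,\ \tilde w}\quad &\max_{e\in T}\tilde w_e\\
\text{s.t.}\quad &\sum_{e\in E}f_e(w_e-\tilde w_e)\le B,\\
&\underline w_e\le\tilde w_e\le w_e,\quad \tilde w_e\in\mathbb Z,\qquad e\in E.
\end{aligned}\tag{1}
$$

The cost of bringing edge $e$ down to weight at most $\nu$ is

$$
\lambda_e(\nu)=\begin{cases}0&\text{if }\nu\ge w_e,\\ f_e(w_e-\nu)&\text{if }\underline w_e\le\nu<w_e,\\ \infty&\text{if }\nu<\underline w_e.\end{cases}\tag{2}
$$

We use a word RAM with words of $\Omega(\log(mUB))$ bits and access to random words. Each value $\lambda_e(\nu)$ is available in constant time. Our assumption on crossings is the following, where $\sigma\ge1$ is a constant.

**(A)** Given two edges $e,e'$, a constant-time routine returns at most $\sigma$ integers, called their *switch points*. For each maximal interval of $\{0,\dots,U\}$ without a switch point, it also reports one of the inequalities $\lambda_e\le\lambda_{e'}$ and $\lambda_{e'}\le\lambda_e$ that holds throughout the interval.

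Assumption (A) holds for piecewise linear costs with a bounded number of pieces, with or without jumps. It holds for piecewise polynomial costs of bounded degree and with boundedly many pieces if rounded roots can be found at unit cost. It is preserved when the same non-decreasing map is applied to the values of all the $\lambda_e$.

## 2. Upgrading under non-decreasing cost functions

We replace every value of $\lambda_e$ that exceeds $B$ by $B+1$. Let $D(\nu)$ be the weight of a minimum spanning tree under the weights $\lambda_e(\nu)$. The first lemma is the reduction of [7].

**Lemma 1.** *The function $D$ is non-increasing. The optimal value $\nu^*$ of (1) is the least $\nu\in\{0,\dots,U\}$ with $D(\nu)\le B$, and any minimum spanning tree for $\lambda(\nu^*)$ gives an optimal solution.*

**Proof.** Each $\lambda_e$ is non-increasing, hence so is $D$, and $D(U)=0$. If $D(\nu)\le B$, take a minimum spanning tree for $\lambda(\nu)$ and lower its edges with $w_e>\nu$ to $\nu$. This is feasible and costs $D(\nu)$. Conversely, a feasible solution of value $\nu$ spends at least $\lambda_e(\nu)$ on each edge of its tree, so $D(\nu)\le B$. □

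One value of $D$, together with its tree, can be computed in $O(m)$ expected time [16]. Let $k$ be the largest power of two with $k\le m^{1/15}$. We assume $k\ge256$, since otherwise $m$ is bounded and bisection takes $O(\log U)$ time. Some edges will be deleted during the algorithm, but $m$ and $k$ keep their original values.

We first construct an estimate on an integer interval $[a,b]$. Fix a positive integer $q$ and put $x_e(\nu)=\lfloor\lambda_e(\nu)/q\rfloor$. These functions are non-increasing and satisfy (A). Let $X(\nu)$ be the minimum spanning tree weight for $x(\nu)$, and let $g=X(a)-X(b)$.

For an integer $t\ge0$, called a *level*, let $G(\nu,t)$ be the spanning subgraph formed by the edges with $x_e(\nu)\le t$. Number the vertices $1,\dots,n$; the numbering will be chosen in Lemma 4. The smallest vertex of a component is its *leader*. Define

$$L(\nu)=\{(v,t): v\ne1,\ v\text{ is a leader in }G(\nu,t)\}.$$

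**Lemma 2.** *We have $X(\nu)=|L(\nu)|$. If $\nu\le\nu'$, then $L(\nu')\subseteq L(\nu)$.*

**Proof.** The number of edges of weight greater than $t$ in a minimum spanning tree is one less than the number of components of $G(\nu,t)$. Summing over $t\ge0$ gives the first claim. The second follows from $G(\nu,t)\subseteq G(\nu',t)$. □

Put $\Omega=L(a)\setminus L(b)$ and $\Omega_t=\{v:(v,t)\in\Omega\}$. Then $|\Omega|=g$, and

$$X(\nu)=X(b)+|\Omega\cap L(\nu)|\qquad(a\le\nu\le b).$$

Call a level $t$ *thin* if $|\Omega_t|<2k^4$, and *thick* otherwise. The *volume* of a vertex set is the sum of its degrees in $G$. Let $R(\nu)$ consist of the pairs $(v,t)\in\Omega\cap L(\nu)$ for which either $t$ is thin or the component of $v$ in $G(\nu,t)$ has volume at most $m/k^3$.

Draw $k^2$ independent uniform samples from $\Omega$, and define

$$\tilde X(\nu)=X(b)+\frac{g}{k^2}\cdot(\text{number of samples in }R(\nu)).\tag{3}$$

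If $g=0$, we simply take $\tilde X=X(b)$.

**Lemma 3.** *The function $\tilde X$ is non-increasing and $\tilde X(b)=X(b)$. With probability at least $2/3$, the inequality $|\tilde X(\nu)-X(\nu)|\le2g/k$ holds for all $\nu\in[a,b]$ simultaneously.*

**Proof.** Components only grow as $\nu$ increases, so $R(\nu)$ only shrinks. Also $R(b)=\emptyset$. This proves the first two claims.

At a thick level $t$, fewer than $2k^3\le|\Omega_t|/k$ components have volume greater than $m/k^3$. Each of them has one leader. Summing over the thick levels gives

$$0\le|\Omega\cap L(\nu)|-|R(\nu)|\le g/k.$$

For $\omega\in\Omega$, let $Y(\omega)$ be the least $\nu\in[a,b]$ with $\omega\notin R(\nu)$. Then $\omega\in R(\nu)$ exactly when $Y(\omega)>\nu$. We apply the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [17]. It states that the empirical distribution function of $s$ independent samples differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2s\varepsilon^2}$. For $s=k^2$ and $\varepsilon=1/k$, this probability is less than $1/3$. Outside that event, the second term of (3) is within $g/k$ of $|R(\nu)|$ for every $\nu$. □

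Next we show how to evaluate the estimate without reading the whole graph.

**Lemma 4.** *Suppose minimum spanning trees for $x(a)$ and $x(b)$ are given, each with its edges sorted by weight. In $O(m)$ expected time we can number the vertices, draw the samples, and partition $E$ into $O(k^{12})$ groups so that the following holds. If $\nu\in[a,b]$ and a given set $F\subseteq E$ contains a lightest edge under $x(\nu)$ of every group, then $\tilde X(\nu)$ can be computed in $O(|F|+m/k)$ time.*

**Proof.** *Numbering and sampling.* Process the edges of the tree for $x(a)$ in sorted order. Keep a list of vertices for each component, and concatenate two lists when their components merge. Number the vertices in the order of the final list. Every component of every $G(a,t)$ then consists of consecutive vertices.

For $v\ne1$, let $\tau_a(v)$ be the first level at which $v$ is not a leader in $G(a,t)$, and define $\tau_b(v)$ likewise. One more pass over each tree, storing the smallest vertex of each component, yields these numbers in sorted order. Each pass takes $O(n)$ time, because union-find takes linear time when the unions are the edges of a tree known in advance [18]. We have

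$$\Omega=\{(v,t):\tau_b(v)\le t<\tau_a(v)\}.$$

After computing the prefix sums of $\tau_a(v)-\tau_b(v)$, we can draw each sample in $O(\log n)$ expected time.

*Groups.* Sort the samples by level, and sweep through these levels and the values of $\tau_a$ and $\tau_b$. Maintain a doubly linked list of the leaders of $G(a,t)$ in increasing order. Also maintain a list of $\Omega_t$ and its size, which tells us whether $t$ is thin.

Call a component of $G(a,t)$ *open* if its leader is in $\Omega_t$. It extends from its leader to the vertex before the next leader, or to vertex $n$. We record the open components at every sampled thin level. There are fewer than $2k^6$ of them in total.

Cut the sequence $1,\dots,n$ at both ends of every recorded component. This gives at most $4k^6+1$ intervals, called *cells*. Two edges belong to the same group if their ends lie in the same unordered pair of cells. There are $O(k^{12})$ groups, and the construction takes $O(m)$ time.

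*A sample $(v,t)$ at a thick level.* Search $G(\nu,t)$ from $v$, evaluating edge weights as they are needed. Stop as soon as the discovered vertices have volume greater than $m/k^3$. The sample is in $R(\nu)$ exactly when the search finishes without exceeding this volume and finds no vertex smaller than $v$. This takes $O(m/k^3)$ time.

*A sample $(v,t)$ at a thin level.* Scan $F$ once, for all samples together, to find the smallest weight in each group. Form an auxiliary graph with one node for each open component at level $t$ and one *outer node* for all remaining vertices. Every cell lies within one node. Each group whose smallest weight is at most $t$ gives an edge between the nodes containing its cells. Up to loops and parallel edges, this graph is obtained from $G(\nu,t)$ by identifying the vertices within each node.

Recall that $G(a,t)\subseteq G(\nu,t)\subseteq G(b,t)$. In particular, each open component is connected in $G(\nu,t)$. If the node of $v$ is not connected to the outer node, its auxiliary component therefore corresponds exactly to the component of $v$ in $G(\nu,t)$. We can read off whether $v$ is the leader.

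If the node of $v$ is connected to the outer node, then the component of $v$ in $G(\nu,t)$ contains a component of $G(a,t)$ that is not open. The leader $v'$ of the latter is not in $\Omega_t$. Thus $v'$ is still a leader in $G(b,t)$, and hence in $G(\nu,t)$. Since $v'\ne v$, the vertex $v$ is not a leader.

Either way the sample is decided in $O(k^{12})$ time. The total for all samples is $O(|F|+k^2\cdot m/k^3+k^{14})$, which is $O(|F|+m/k)$ because $k^{15}\le m$. □

The set $F$ can be made small during the search itself. This is the only place where (A) is used.

**Lemma 5.** *After the preprocessing of Lemma 4, for any $\theta$ we can find the least $\nu\in[a,b]$ with $\tilde X(\nu)\le\theta$ in $O(m+(m/k)\log U)$ time. If there is none, we return $b+1$.*

**Proof.** Maintain integers $p<p'$ such that the answer lies in $(p,p']$, starting with $p=a-1$ and $p'=b+1$. A *test* evaluates $\tilde X$ at an integer in $(p,p')$ and moves one endpoint to it. Also maintain a set $F$ that contains a lightest edge of every group at every integer in $(p,p')$. Initially $F=E$. We stop when $p'=p+1$.

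Let $\Gamma$ be the number of groups. While $|F|>2\Gamma$, pair up the edges of $F$ within each group. There are at least $(|F|-\Gamma)/2>|F|/4$ pairs. Collect their switch points in $(p,p')$, with multiplicity. A test at the median, found in linear time [19], removes at least half of these points from $(p,p')$. After at most $\lceil\log_2(2\sigma)\rceil$ such tests, at least half of the pairs have no switch point in $(p,p')$. In each of these pairs, one edge is at least as heavy as the other throughout the interval, and we remove it from $F$.

One round takes $O(|F|+m/k)$ time and removes at least one eighth of $F$. All rounds together take $O(m+(m/k)\log m)=O(m)$ time. Afterwards $|F|=O(k^{12})$, and we finish by bisection with $O(\log U)$ tests of cost $O(m/k)$ each. □

We now turn the estimate into an exact algorithm. If $D(0)\le B$, we are done. Otherwise the algorithm works in phases. At the start of a phase it has integers $a<b$, a power of two $\eta$, and a list of the remaining edges sorted by integer keys $z_e$, such that

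$$D(a)>B\ge D(b),\qquad D(a)-D(b)\le\eta,\qquad 0\le\lambda_e(b)-z_e\le k\eta.\tag{4}$$

Initially $a=0$, $b=U$, all keys are zero, and $\eta$ is the least power of two that is at least $n(B+1)$. The keys serve only to keep sorting linear when the numbers are large.

**Lemma 6.** *In $O(m+(m/k)\log U)$ expected time, a phase either finds $\nu^*$ or restores (4) on a subinterval with $\eta'=16\eta/k$ in place of $\eta$. The edges it deletes do not affect $D$ on that subinterval.*

**Proof.** Take $q=\max\{1,\lfloor\eta/(nk)\rfloor\}$, so that $q\le\eta\le2nkq$. Compute minimum spanning trees $T_a$ and $T_b$ for $\lambda(a)$ and $\lambda(b)$. They are also minimum for $x(a)$ and $x(b)$.

*Sorting.* The weight of $T_a$ under $\lambda(b)$ is at least $D(b)$. Hence

$$\sum_{e\in T_a}\big(\lambda_e(a)-\lambda_e(b)\big)\le\eta,$$

and every term of this sum is nonnegative. Together with (4), this shows that each of the numbers $x_e(b)$ for $e\in E$, and $x_e(a)$ for $e\in T_a$, lies between $\lfloor z_e/q\rfloor$ and $\lfloor z_e/q\rfloor+M$, where $M=O(nk^2)$.

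Cut the sorted edge list wherever consecutive values of $\lfloor z_e/q\rfloor$ differ by more than $M$. Numbers from different runs are already in the right order. Within a run, subtracting its first value of $\lfloor z_e/q\rfloor$ leaves integers of size $O(mM)$. Radix sort on the run index and these integers thus sorts $E$ by $x_e(b)$, and $T_a$ by $x_e(a)$, in $O(m)$ time. We can now apply Lemma 4.

*Accuracy.* We have $0\le D-qX\le\eta/k$ on $[a,b]$. Indeed, the difference is zero if $q=1$, and otherwise it is at most $nq\le\eta/k$. It follows that $qg\le\eta+\eta/k\le3\eta/2$. Put $\delta=4\eta/k$. By Lemma 3, with probability at least $2/3$,

$$|q\tilde X(\nu)-D(\nu)|\le\frac{\eta}{k}+\frac{2qg}{k}\le\delta\qquad(a\le\nu\le b).\tag{5}$$

*The new interval.* Using Lemma 5 twice, find

$$a'=\min\{\nu\in[a,b]:q\tilde X(\nu)\le B+\delta\},\qquad b'=\max\{\nu\in[a,b]:q\tilde X(\nu)>B-\delta\}.$$

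The first set is nonempty because $q\tilde X(b)=qX(b)\le B$. If the second set is empty, start again with fresh samples. Otherwise compute $D$ exactly at those of $a'-1,a',b',b'+1$ that lie in $[a,b]$, and proceed as follows.

1. If these values show that $D(\nu-1)>B\ge D(\nu)$ for some $\nu$, return $\nu^*=\nu$.
2. Otherwise, if $D(a')>B\ge D(b')$ and $D(a')-D(b')\le4\delta=\eta'$, accept $[a',b']$.
3. Otherwise, start again with fresh samples.

Both outcomes 1 and 2 are verified exactly. We claim that one of them occurs whenever (5) holds. In that case $q\tilde X(a)>B-\delta$, so $b'$ exists. Moreover,

$$D(\nu)>B\ \text{ for }a\le\nu<a',\qquad D(\nu)\le B\ \text{ for }b'<\nu\le b,$$

and also $D(a')\le B+2\delta$ and $D(b')>B-2\delta$. If $D(a')\le B$, then $a'>a$ and outcome 1 occurs with $\nu=a'$. If $D(b')>B$, then $b'<b$ and outcome 1 occurs with $\nu=b'+1$. In the remaining case the conditions of outcome 2 hold. The expected number of attempts is therefore at most $3/2$.

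*The new keys.* After outcome 2, delete every edge with $\lambda_e(b')>\lambda_e(b)+\eta$. For $\nu\in[a',b']$, a spanning tree containing such an edge has weight greater than

$$D(b)+\eta\ge D(a)\ge D(\nu).$$

So no minimum spanning tree on $[a',b']$ uses a deleted edge. Give each remaining edge the key $z'_e=qx_e(b)$. We have already sorted the edges by these keys, and

$$0\le\lambda_e(b')-z'_e\le\eta+q\le2\eta\le k\eta'.$$

This restores (4). □

We arrive at the main result.

**Theorem 1.** *Under assumption (A), the integer upgrading MMST problem (1) can be solved exactly in expected time*

$$O\!\left(\big(m+m^{14/15}\log U\big)\Big(1+\frac{\log B}{\log m}\Big)\right).$$

**Proof.** Since $D$ is integer-valued, (4) forces $\eta\ge1$. Initially $\eta=O(nB)$, and each phase that does not find $\nu^*$ divides $\eta$ by $k/16\ge\sqrt k$. There are thus $O(1+\log B/\log m)$ phases. Lemma 6 bounds the time of each, as $m/k=O(m^{14/15})$. One final minimum spanning tree computation at $\nu^*$ gives the solution by Lemma 1. □

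**Corollary 1.** *If (A) holds, $B\le m^{O(1)}$ and $\log U\le m^{1/15}$, then (1) can be solved in $O(m)$ expected time.*

**Remark 1.** The proof does not use the particular form (2). It finds the least $\nu$ with $D(\nu)\le B$ for any non-increasing, nonnegative integer edge weights $\lambda_e(\nu)$ that satisfy (A) and $D(U)\le B$. Theorem 1 is therefore a general bound for monotone parametric search on minimum spanning trees.

**Remark 2.** Suppose the costs and the budget are real, (A) holds, and rounding takes unit time. Fix a positive integer $d$ and put $P=nm^d$. Apply the algorithm to the functions $\lfloor P\lambda_e/B\rfloor$ with budget $P$. Every feasible solution stays feasible, and rounding loses less than $B/P$ on each tree edge. In $O(m+m^{14/15}\log U)$ expected time we obtain a solution whose value is at most the optimum of (1) and whose cost is at most $(1+m^{-d})B$.

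## 3. Upgrading under linear and sum-type Hamming cost functions

In this section the new weights may be real numbers. Each edge has a positive integer coefficient $c_e$. The linear cost is $f_e(y)=c_ey$. The sum-type Hamming cost is $f_e(y)=c_e$ for $y>0$, with $f_e(0)=0$. Both satisfy (A).

**Theorem 2.** *Let all $w_e$, $\underline w_e$, $c_e$ and $B$ be integers at most $N$, where $\log N\le m^{1/15}$. Under linear or sum-type Hamming costs, the upgrading MMST problem with real new weights can be solved exactly in $O(m(1+\log N/\log m))$ expected time.*

**Proof.** Under Hamming costs, $\lambda_e(\nu)=\lambda_e(\lfloor\nu\rfloor)$ for all real $\nu\ge0$. The optimal value is thus an integer, and Theorem 1 applies directly.

Under linear costs, let $\nu_T$ be the best value attainable with a fixed tree $T$. It is either the largest lower bound on $T$ or the solution of

$$\sum_{e\in T,\ w_e>\nu}c_e(w_e-\nu)=B.\tag{6}$$

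Hence every $\nu_T$, including $\nu^*$, is a fraction with denominator less than $nN$. Two distinct fractions of this kind differ by more than $1/P$, where $P=(nN)^2$.

Multiply the weights, the lower bounds and the budget by $P$, and apply Theorem 1. We obtain $\hat\nu=\lceil P\nu^*\rceil/P$ and a tree $T$ with

$$\nu^*\le\nu_T\le\hat\nu<\nu^*+1/P.$$

Therefore $\nu_T=\nu^*$. If $\hat\nu$ is an integer, the same separation gives $\nu^*=\hat\nu$. Otherwise $\nu^*$ and $\hat\nu$ lie strictly between the same two consecutive integers. Then $\nu^*$ solves (6) with the sum taken over the edges of $T$ with $w_e>\hat\nu$, and this linear equation is solved in $O(n)$ time. The scaled data have $O(\log N+\log m)$ bits, which gives the stated bound. □

## 4. Lower bounds under non-decreasing cost functions

In this section an algorithm knows the graph, the weights and the budget. It learns about the costs only through evaluations and the routine in (A), and we count the evaluations. The bounds concern general costs and do not apply to explicitly given linear costs.

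Let $G$ be a path with edges $e=1,\dots,m$. Choose a divisor $K\ge2$ of $m$ and an integer $h\ge1$. Put

$$Q=K(K+1),\qquad H=Q^h,\qquad W_j=Q^{h-j}\quad(1\le j\le h).$$

Write each $\mu\in\{0,\dots,K^h-1\}$ in base $K$ as $\mu_1\cdots\mu_h$, with the most significant digit first. An instance hides one such number $y$ and sets $S_1,\dots,S_h$ of $m/K$ edges each. Let $I_j$ be the set of numbers whose first $j-1$ digits agree with those of $y$. Define

$$\varphi_e(\mu)=\sum_{j=1}^h\Big(\mu_j-Ky_j\cdot[\,e\in S_j\text{ and }\mu\in I_j\,]\Big)W_j,\tag{7}$$

where the bracket is $1$ if the condition holds and $0$ otherwise. Every edge has weight $U=K^h$ and lower bound $0$. The costs and the budget are

$$f_e(0)=0,\qquad f_e(\mu+1)=2eH+\varphi_e(\mu),\qquad B=m(m+1)H.$$

**Lemma 7.** *The functions $f_e$ are non-decreasing and satisfy $0\le f_1\le\dots\le f_m\le B$. The optimal value of the instance is $U-y-1$.*

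**Proof.** Each coefficient in (7) has absolute value at most $K(K-1)\le Q-1$, so $|\varphi_e|<H$. This gives the inequalities between the functions.

When $\mu$ increases by one, let $j$ be the position of the digit that increases. The terms of (7) before position $j$ do not change, and term $j$ increases by $W_j$. Each later term $i$ decreases by at most $(K^2-1)W_i$. Since $(Q-1)\sum_{i>j}W_i<W_j$, the function $\varphi_e$ increases.

Lowering every edge by $\mu+1$ costs

$$B+m\sum_{j=1}^h\big(\mu_j-y_j\cdot[\mu\in I_j]\big)W_j.$$

The sum is zero for $\mu=y$. For $\mu>y$, its terms vanish before the first differing digit, the term at that digit is positive, and the later terms are nonnegative. The largest affordable reduction is therefore $y+1$. □

Thus (A) holds with no switch points, and its routine reveals nothing about the hidden data. We call an evaluation of $f_e(\mu+1)$ a *query* $(e,\mu)$.

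**Theorem 3.** *Let $m\ge8$ be even and $N\ge m^5$. Consider instances with $m$ edges that satisfy (A) and whose weights, costs and budget are at most $N$.*

*(i) Every Las Vegas algorithm makes $\Omega(m\log N/\log m)$ expected evaluations on some such instance.*

*(ii) Every deterministic algorithm makes $\Omega(m\log N)$ evaluations on some such instance.*

**Proof.** (i) Take $K=m$, and let $h$ be the largest integer with $(m(m+1))^{h+1}\le N$. Then $h\ge1$ and $h=\Theta(\log N/\log m)$. Each $S_j$ consists of one edge $e_j$. Choose all edges $e_j$ and digits $y_j$ independently and uniformly. It suffices to bound the average number of queries when the random choices of the algorithm are fixed.

The output determines $y$. We append one last query at that number and divide the run into stages $1,\dots,h$. In stage $j$, a query $(e,\mu)$ is a *hit* if $\mu\in I_j$ and either $e=e_j$ or $\mu_j=y_j$. The first hit ends the stage. For $j<h$, that same query is then counted as the first query of stage $j+1$. The appended query is a hit in every stage, so all stages end.

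By (7), the answer to a query that is not a hit in stage $j$ depends only on the pairs $(e_i,y_i)$ with $i<j$. Fix these pairs. The earlier stages are then determined, and the queries of stage $j$ follow a fixed sequence until the first hit. The pair $(e_j,y_j)$ is still uniform, so each query in this sequence is a hit with probability at most $2/m$. The expected length of the stage is at least

$$\sum_{i=0}^{m/2}\Big(1-\frac{2i}{m}\Big)\ge\frac m4.$$

The total length of the stages exceeds the number of original queries by at most $h$. The algorithm therefore makes at least $hm/4-h\ge hm/8$ queries on average.

(ii) Take $K=2$, and let $h$ be the largest integer with $m(m+1)6^h\le N$. Then $h=\Theta(\log N)$. An adversary fixes the hidden data in stages. In stage $j$ it has fixed $y_i$ and $S_i$ for $i<j$, and it answers as if all remaining digits of $y$ were zero.

The stage ends when the number of queries with $\mu\in I_j$, counted from the start of the run, reaches $m/2$. The adversary then lets $S_j$ be a set of $m/2$ edges that occur in none of these queries. It chooses $y_j$ so that at most $m/4$ of these queries have $\mu_j=y_j$. By (7), all earlier answers remain valid. Every stage thus needs at least $m/4$ new queries.

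If the algorithm stops before stage $j$ has ended, $S_j$ can be chosen in the same way. Both values of $y_j$, followed by zero digits, are then consistent with all answers. By Lemma 7 they give different optimal values. A correct algorithm must therefore complete all $h$ stages, which takes at least $hm/4$ queries. □

For odd $m$, we can add a pendant edge of weight zero. Theorem 1 matches the first bound, and bisection with the algorithm of [8] matches the second.

**Corollary 2.** *Suppose that (A) holds, the costs are accessed as above, and all data are integers at most $N$, where $m^5\le N\le2^{m^{1/15}}$. The worst-case complexity of (1) is $\Theta(m\log N/\log m)$ expected time for Las Vegas algorithms and $\Theta(m\log N)$ time for deterministic algorithms.*

## 5. Conclusion

We have shown that, for polynomially bounded integer data and non-decreasing costs satisfying (A), a min-max spanning tree can be upgraded optimally in linear expected time. When costs are accessed by evaluation, the dependence on the size of the data is tight in the range of Corollary 2, and randomization saves a factor of exactly $\Theta(\log m)$.

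Our lower bounds rely on nonlinear costs. They leave open whether linear costs admit a deterministic linear-time algorithm, or a linear-time algorithm for arbitrary real data on general graphs.
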